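# Minimax Robustness of Normalized Multinomial Processes to an Unknown Concentration Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normalized infinitely divisible multinomial (NIDM) processes have been proposed as robust alternatives to the Dirichlet multinomial process that need no hyperprior on the concentration parameter. We determine how much robustness this construction can deliver. The benchmark is the partition of $n$ observations from a Dirichlet multinomial process with $H$ atoms and unknown concentration $c$. The regret of a prior is its Kullback–Leibler divergence from the benchmark per expected cluster, as $n\to\infty$. A hyperprior on $c$ has zero regret. We study all priors obtained by normalizing finitely many independent masses or a homogeneous completely random measure, with non-random parameters that may depend on $n$. If $H/\log n\to\infty$, their minimax regret over $c>0$ is exactly $\log(e/2)$. It is attained by the normalized generalized gamma (NGG) multinomial process with discount $2/\log n$ and moderate tempering, and every minimax sequence is asymptotically stable with that index. If $H/\log n$ has a finite positive limit and $c$ ranges over $[c_0,c_1]$, the minimax regret is asymptotic to $\log\log c_1$ as $c_1\to\infty$. In this regime an NIDM process with mixed gamma masses is optimal to first order, while the best NGG multinomial process has regret asymptotic to $\log c_1$.

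**Keywords:** Admissibility; Bayesian nonparametrics; Minimax regret; Normalized random measures; Random partitions.

## 1 Introduction

The clustering induced by a Dirichlet process, or by its finite-dimensional version, is governed by one concentration parameter and is sensitive to its value. Two remedies are in common use. The first assigns a hyperprior to the parameter (Escobar and West, 1995). The second changes the law of the unnormalized masses, which leads to normalized random measures with independent increments (NRMIs; Regazzini et al., 2003). In particular, the discount $\sigma$ of the normalized generalized gamma (NGG) process flattens the prior on the number of clusters (Lijoi et al., 2007), and the normalized stable process (Kingman, 1975) has been recommended as a default (Barrios et al., 2013).

Lijoi, Prünster and Rigon (2024) bring the second remedy to finite dimensions. Their normalized infinitely divisible multinomial (NIDM) processes have weights proportional to finitely many iid infinitely divisible masses, and the posterior of the NGG member can be sampled exactly. Their simulations show that a poorly centred NGG multinomial prior can perform much like a well calibrated Dirichlet one. This raises two questions. Can some choice of the masses do the work of a hyperprior? Is the generalized gamma law the best choice?

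We answer both for the Kullback–Leibler divergence between partition laws, with the Dirichlet multinomial process with $H$ atoms and unknown concentration $c$ as benchmark. A hyperprior loses at most $\log\log n+O(1)$ in total, which is negligible against the number of clusters. Every prior with independent masses loses a positive amount per cluster for some $c$.

When $H/\log n\to\infty$, the least possible worst-case loss per cluster is
$$\gamma=\log(e/2)\approx0.307 .$$
The NGG multinomial process with $\sigma\sim2/\log n$ and moderate tempering attains it at every $c$. No prior with independent masses does as well for all $c$ and better for one. When $H$ is of order $\log n$, so that a positive fraction of the atoms is occupied, the NGG family can be improved substantially. Over $c\in[c_0,c_1]$ with $c_1$ large, its best loss per cluster is about $\log c_1$. A different NIDM process achieves about $\log\log c_1$, which is optimal.

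The closest earlier work that we know of is Santhanam et al. (2014). They bound the redundancy of Ewens and Pitman–Yor partition laws, and of their mixtures, against iid sources. Their bounds concern those parametric families and are measured against the sample size. Franssen and van der Vaart (2022) and Ascolani et al. (2026) study Pitman–Yor fits under misspecification when the number of clusters grows polynomially. Nguyen et al. (2020) give total variation lower bounds for finite approximations of a known target. None of these optimizes over the law of the masses.

Section 2 defines the priors and the regret. Section 3 states a variational lower bound and the two main theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Independent masses and their regret

We consider random probability measures $\sum_h(J_h/\sum_iJ_i)\,\delta_{\tilde\theta_h}$ whose locations are iid from a diffuse law, independently of the masses.

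**Definition 1.** The class $\mathcal P$ consists of the priors whose masses $(J_h)$ are either

(a) finitely many independent positive random variables, with arbitrary laws, or

(b) the jumps of a homogeneous completely random measure with infinite Lévy measure.

Thus $\mathcal P$ contains all NIDM processes, with any number of atoms, and all homogeneous NRMIs. We choose one element of $\mathcal P$ for each sample size $n$, and write $\Pi_n$ for the law of the partition of $\{1,\dots,n\}$ that it induces. The masses enter our results through
$$A_n(u)=\mathbb E\sum_h\big(1-e^{-uJ_h}\big),\qquad u\ge0 .$$
For an NIDM process with $H'$ atoms, total mass $c'$ and Laplace exponent $\psi$, one has $A_n(u)=H'\{1-e^{-c'\psi(u)/H'}\}$. For the corresponding NRMI, $A_n(u)=c'\psi(u)$.

**Example 1** (NGG multinomial process). Take the jump intensity $s^{-1-\sigma}e^{-\kappa s}/\Gamma(1-\sigma)$, where $0\le\sigma<1$ and $\kappa\ge0$ are not both zero. Then $\psi'(u)=(\kappa+u)^{\sigma-1}$. For $\sigma>0$ we measure the tempering by $\beta=c'\kappa^\sigma/\sigma$. The case $\kappa=0$ is stable, and $\sigma=0$ gives the Dirichlet multinomial process. We include $H'=\infty$, the NGG process, in this family.

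Throughout, $L=\log n$, and the benchmark has $H=H_n$ atoms with
$$H/L\to\eta\in(0,\infty].$$
We allow $H=\infty$, which is the Dirichlet process. A partition with block sizes $n_1,\dots,n_k$ has benchmark probability
$$Q_c(n_1,\dots,n_k)=\prod_{i=0}^{k-1}\Big(1-\frac iH\Big)\,\frac{c^k}{(c)_n}\prod_{j=1}^k\Big(1+\frac cH\Big)_{n_j-1},\tag{1}$$
where $(x)_m$ is the rising factorial (Green and Richardson, 2001). Let $K_n$ be the number of blocks.

**Definition 2.** The regret per cluster of the sequence $(\Pi_n)$ at $c>0$ is
$$r(c)=\limsup_{n\to\infty}r_n(c),\qquad r_n(c)=\frac{\mathrm{KL}(Q_c\,\|\,\Pi_n)}{\mathbb E_{Q_c}K_n}.$$

The numerator is the expected log Bayes factor of the correctly calibrated benchmark against $\Pi_n$. By the chain rule, it is also the cumulative excess logarithmic loss of the urn scheme of $\Pi_n$. The denominator is of order $L$. The following standard mixture bound shows that a hyperprior has zero regret.

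**Proposition 1.** *Let $\bar Q=\int Q_c\,p(c)\,dc$, where $p$ is a positive continuous density on $(0,\infty)$. For every $c>0$, $\mathrm{KL}(Q_c\|\bar Q)\le\log\log n+O(1)$.*

## 3 Minimax regret

### 3.1 A variational lower bound

Record a block of size $m$ at the point $\log m/L\in[0,1]$. Under $Q_c$ these points have asymptotic intensity $Lg_c$, where
$$g_c(x)=c\,e^{-c(1-x)/\eta},\qquad m_c=\int_0^1g_c(x)\,dx=\eta(1-e^{-c/\eta});$$
see Lemma 2. For $\eta=\infty$ this reads $g_c=m_c=c$.

On this scale a sample sees the masses through a window of width one. A prior in $\mathcal P$ can respond to different values of $c$ by moving the window, but it pays for all masses that are larger than those in the window. Windows for different values of $c$ may drift infinitely far apart, so the limiting object lives on several copies of the real line.

**Definition 3.** Let $\mathcal T=\mathcal L\times\mathbb R$, where $\mathcal L$ is a countable totally ordered set. Give $\mathcal T$ the lexicographic order and Lebesgue measure on each line. Translations act within lines. A *profile* is a nondecreasing function $F:\mathcal T\to[0,\infty]$ that is left-continuous on each line. Let $f=F'$ almost everywhere on $\{F<\infty\}$, and $f=0$ elsewhere. The *cost* of the window $[s-1,s]$ at $c$ is
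$$\mathcal C(c,s)=\frac1{m_c}\Big\{F(s)-m_c+\int_0^1g_c(x)\log\frac{g_c(x)}{f(s-x)}\,dx\Big\}.$$

Put $\varphi(x)=x-1-\log x$. Since $\int_{t\le s}f\le F(s)$, Jensen's inequality gives
$$\mathcal C(c,s)\ \ge\ \frac{F(s)}{m_c}-1-\log\frac{\int_{s-1}^sf}{m_c}\ \ge\ \varphi\Big(\frac{F(s)}{m_c}\Big)\ \ge\ \frac{F(s)}{2m_c}-1.\tag{2}$$

**Proposition 2.** *Fix a sequence of priors in $\mathcal P$. For each $c$ with $r(c)<\infty$ there are numbers $u_{c,n}>0$ with the following property. Given countably many such values of $c$, every subsequence has a further subsequence, a profile $F$ and points $s_c\in\mathcal T$ for which*
$$\liminf r_n(c)\ge\mathcal C(c,s_c),\qquad A_n(u_{c,n}n^t)/L\to F(s_c+t).$$
*The second relation holds for every $t\in\mathbb R$ such that $F$ is continuous at $s_c+t$.*

The essential point is that one profile serves all the values of $c$.

### 3.2 Many atoms

**Theorem 1.** *Suppose $H/\log n\to\infty$, and let $\gamma=\log(e/2)$.*

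*(i) For every sequence of priors in $\mathcal P$ and all $0<c_0<c_1<\infty$,*
$$\sup_{c_0\le c\le c_1}r(c)\ \ge\ \gamma-\frac{\pi^2}{6\log(c_1/c_0)} .$$
*In particular $\sup_{c>0}r(c)\ge\gamma$.*

*(ii) For NGG multinomial processes with $H$ atoms, $\sigma\log n\to2$ and $\beta=o(\log n)$, one has $r_n(c)\to\gamma$ for every $c>0$.*

*(iii) Suppose a sequence in $\mathcal P$ satisfies $r(c)\le\gamma$ for every $c>0$. Then $r_n(c)\to\gamma$ for every $c>0$, and there are $u_n>0$ such that*
$$A_n(u_nn^t)/\log n\to e^{2t}\qquad\text{for all }t\in\mathbb R.\tag{3}$$

The stable subordinator with index $2/\log n$ satisfies (3) exactly, for a suitable $u_n$. Part (iii) therefore says that every minimax sequence is asymptotically stable with this index, on the scale of powers of $n$. It also says that the priors in (ii) are admissible in $\mathcal P$.

**Example 2** (NGG multinomial process, cont'd). A stable process with $\sigma=y/L$ has profile $F(t)=e^{yt}$. Direct calculation gives
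$$\min_s\mathcal C(c,s)=y/2-\log y$$
for every $c$. This is the divergence of the uniform law on $[0,1]$ from the exponential law with rate $y$. It is smallest at $y=2$, where it equals $\gamma$.

**Remark 1.** An NRMI whose parameters do not depend on $n$ cannot be minimax. Suppose a fixed function $A$ satisfied (3). By monotonicity the convergence is locally uniform in $t$. With $n'=\lfloor n^{e^2}\rfloor$, the relation $A(u_{n'})\sim e^2L$ forces $u_{n'}=u_nn^{1+o(1)}$. Then $A(u_{n'}n')/L$ tends both to $e^4$ and to $e^{2+2e^2}$, a contradiction.

### 3.3 Logarithmically many atoms

When $\eta<\infty$, the benchmark occupies a fraction $1-e^{-c/\eta}$ of its atoms. A change in $c$ now alters the shape of $g_c$ as well as its height, and the answer is different.

**Theorem 2.** *Suppose $H/\log n\to\eta\in(0,\infty)$, and fix $c_0>0$. Let $V(c_1)$ be the infimum of $\sup_{c_0\le c\le c_1}r(c)$ over sequences in $\mathcal P$. Let $V_{\mathrm{NGG}}(c_1)$ be the infimum over sequences of NGG multinomial processes, with arbitrary parameters and numbers of atoms. As $c_1\to\infty$:*

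*(i) $V(c_1)\sim\log\log c_1$. This is attained, up to a factor $1+o(1)$, by NIDM processes with $H$ atoms whose masses are finite mixtures of gamma laws.*

*(ii) $V_{\mathrm{NGG}}(c_1)\sim\log c_1$. This is attained, up to a factor $1+o(1)$, by the Dirichlet multinomial process with $H$ atoms and concentration $c_0$.*

In this regime no sequence in $\mathcal P$ has regret bounded over all $c>0$. Moreover, tuning $(c',\kappa,\sigma)$ gives no first-order gain over a fixed Dirichlet multinomial prior.

**Example 3** (Mixed gamma multinomial process). The prior in (i) has iid masses with law
$$\sum_{i=0}^Np_i\,\mathrm{Gamma}(c_0e^i/H,\,1),\qquad N=\lceil\log(c_1/c_0)\rceil.\tag{4}$$
Here $(p_i)$ is the average of the uniform laws on $\{0,\dots,N\}$ and on $\{0,\dots,\lceil\log N\rceil\}$. Each atom draws its own concentration parameter. The cost of selecting the right one, about $\log N$, is thus paid once per atom, whereas a hyperprior pays it once in all. Theorem 2 shows that this repeated cost is unavoidable in $\mathcal P$.

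## 4 Discussion

Theorem 1 gives a decision-theoretic reason to prefer the generalized gamma intensity when atoms are plentiful, together with a calibration of its discount. Theorem 2 shows that the reason disappears when a positive fraction of the atoms is occupied. In neither regime do independent masses fully replace a hyperprior.

The results are asymptotic on the scale $\log n$, and we make no claim about their accuracy in small samples. The parameters of the competing priors are not random and do not depend on the data. Finally, the regret concerns the partition itself. For mixture models with a common kernel and base measure, the upper bounds on the divergence carry over by data processing. The lower bounds need not carry over, since the kernel hides part of the partition.

# APPENDIX

## A Proofs

### A.1 Occupancy counts

We use the continuous-time embedding of Karlin (1967). Given the masses, let $N_h(\cdot)$ be independent Poisson processes with rates $J_h$, and let $U_n$ be the time of the $n$th arrival overall. This is the latent variable of James et al. (2009). The block sizes are the nonzero values of $N_h(U_n)$. For real $m\ge1$ put
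$$B_n(u,m)=\mathbb E\,\#\{h:N_h(u)\ge m\},$$
so that $B_n(u,1)=A_n(u)$.

If $X_h\ge-1$ is a function of $(J_h,N_h)$ and $\mathbb E\sum_h|X_h|<\infty$, then
$$\mathbb E\prod_h(1+X_h)\le\exp\Big(\mathbb E\sum_hX_h\Big).\tag{5}$$
In case (a) of Definition 1 this follows from independence. In case (b) it is an equality, by the exponential formula for Poisson processes.

**Lemma 1.** *Suppose that $A_n(u_n)=O(L)$ and that $A_n(u_nn^t)/L\to F(t)$ at the continuity points of a nondecreasing function $F$. If $x>0$ and $F$ is continuous at $-x$, then $B_n(u_n,n^x)/L\to F(-x)$.*

*Proof.* We claim that for $M\ge4$ and $m\ge1$,
$$A_n\Big(\frac u{Mm}\Big)-\frac{8A_n(u)}{\sqrt M}\le B_n(u,m)\le\frac{A_n(Mu/m)}{1-e^{-M}}.\tag{6}$$
Let $Y$ be Poisson with mean $z$. By Markov's inequality and concavity,
$$\mathbb P(Y\ge m)\le\min(1,z/m)\le(1-e^{-Mz/m})/(1-e^{-M}).$$
If $z\ge\sqrt M\,m$, Chebyshev's inequality gives $\mathbb P(Y<m)\le4/z\le8M^{-1/2}(1-e^{-z})$. If $z<\sqrt M\,m$, then
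$$1-e^{-z/(Mm)}\le M^{-1/2}\min(1,z)\le2M^{-1/2}(1-e^{-z}).$$
Setting $z=uJ_h$, summing over $h$ and taking expectations proves (6). Now take $m=n^x$ and $M=n^\delta$. Let $n\to\infty$, and then let $\delta\downarrow0$ through values for which $F$ is continuous at $-x\pm\delta$. ∎

For a partition with block sizes $n_j$, define
$$\xi_n=\frac1L\sum_j\delta_{\log n_j/L},\qquad \Delta_n=\big|\xi_n([0,1])-m_c\big|+\int_0^1\Big|\xi_n([x,1])-\int_x^1g_c\Big|\,dx .$$
If $|v|\le M$ and $v$ is $M$-Lipschitz on $[0,1]$, integration by parts gives
$$\Big|\int v\,d\xi_n-\int vg_c\Big|\le M\Delta_n.\tag{7}$$
For $H=\infty$ the next lemma is classical; see Hansen (1990).

**Lemma 2.** *Under $Q_c$, $\mathbb E\Delta_n\to0$. In particular $\mathbb EK_n/L\to m_c$.*

*Proof.* For the benchmark, $A_n(u)=H\{1-(1+u)^{-c/H}\}$, or $c\log(1+u)$ if $H=\infty$. Hence
$$A_n(n^t)/L\to F_c(t)=\int_0^{\max(t,0)}ce^{-cy/\eta}\,dy .$$
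The count $\#\{h:N_h(n^t)\ge n^x\}$ has variance at most its mean. By Lemma 1, this count divided by $L$ tends in probability to $F_c(t-x)$, for each $x\ge0$.

The total mass is $\mathrm{Gamma}(c,1)$, so $\log U_n/L\to1$ in probability. Monotonicity in $t$ and continuity of $F_c$ give $\xi_n([x,1])\to F_c(1-x)=\int_x^1g_c$ in probability.

By (1), observation $i+1$ opens a new block with conditional probability at most $c/(c+i)$. Thus $\mathbb EK_n^2=O(L^2)$, and the variables $\xi_n([x,1])\le K_n/L$ are uniformly integrable. The claim follows by dominated convergence in $x$. ∎

### A.2 Proof of Proposition 1

For $c\le c'\le c+1/L$, formula (1) gives
$$\frac{Q_{c'}}{Q_c}\ge\frac{(c)_n}{(c')_n}\ge\exp\Big(-\frac1L\sum_{i=0}^{n-1}\frac1{c+i}\Big),$$
which is bounded away from zero. Hence $\bar Q\ge\varepsilon L^{-1}Q_c$ for some $\varepsilon>0$ and all large $n$. ∎

### A.3 Proof of Proposition 2

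*Step 1: an exponential bound.* Fix $c$ with $r(c)<\infty$. By Lemma 2 there are $\varepsilon_n\to0$ such that $E_n=\{\Delta_n\le\varepsilon_n\}$ has $Q_c(E_n)\to1$. Choose $M=M_n\to\infty$ with $M\varepsilon_n\to0$ and $Me^M=o(L)$. Let $\mathcal V_n$ be the set of $M$-Lipschitz functions on $[0,1]$ that are bounded by $M$ in absolute value.

Put $x(m)=\min(\log m/L,1)$, and define
$$\mu_{n,u}=\frac1L\,\mathbb E\sum_{h:N_h(u)\ge1}\delta_{x(N_h(u))},\qquad I_n(u)=\max_{v\in\mathcal V_n}\Big\{\int vg_c-\int(e^v-1)\,d\mu_{n,u}\Big\}.$$

Let $y(0)=0$, and $y(m)=1+x(m)$ for $m\ge1$. The function $W(u)=\mathbb E\sum_hy(N_h(u))$ is continuous and strictly increasing, with $A_n\le W\le2A_n$. Define $w_j$ by $W(w_j)=j$, for $j=0,1,\dots$. If there are $H'<\infty$ masses, the grid ends with $w_{2H'}=\infty$, where we set $N_h(\infty)=\infty$.

Fix a cell $[w_j,w_{j+1})$, and let $v$ attain $I_n(w_j)$. Put $\tilde v(0)=0$ and $\tilde v(m)=v(x(m))$ for $m\ge1$. Let $V_h$ be the supremum of $\tilde v(N_h(u))$ over the cell. Then $V_h\le M$ and
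$$0\le V_h-\tilde v(N_h(w_j))\le M\{y(N_h(w_{j+1}))-y(N_h(w_j))\}.$$
The terms in braces have total expectation one, so (5) yields
$$\mathbb E\,e^{\sum_hV_h}\le\exp\Big\{L\int(e^v-1)\,d\mu_{n,w_j}+Me^M\Big\}.$$
If $E_n$ occurs and $U_n$ lies in the cell, (7) gives $\sum_hV_h\ge L\int vg_c-LM\varepsilon_n$. By Markov's inequality, under the competing prior,
$$\mathbb P\big(E_n,\ w_j\le U_n<w_{j+1}\big)\le\exp\{-LI_n(w_j)+o(L)\},\tag{8}$$
uniformly in $j$.

*Step 2: summing over cells.* Testing with $v\equiv-1$ gives
$$I_n(w_j)\ge(1-e^{-1})A_n(w_j)/L-m_c\ge j/(4L)-m_c.\tag{9}$$
Hence $I_n^*=\min_jI_n(w_j)$ is attained, and $0\le I_n^*\le I_n(0)=Mm_c$. Summing (8) with the help of (9),
$$\Pi_n(E_n)\le\{4L(I_n^*+m_c)+6\}\,e^{-LI_n^*+o(L)}=e^{-LI_n^*+o(L)}.$$
Data processing gives $\mathrm{KL}(Q_c\|\Pi_n)\ge-Q_c(E_n)\log\Pi_n(E_n)-\log2$. Since the left side is $O(L)$, we obtain
$$I_n^*\le\mathrm{KL}(Q_c\|\Pi_n)/L+o(1).$$

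Let $u_{c,n}$ be a grid point attaining $I_n^*$. It is positive for large $n$, because $I_n(0)\to\infty$ while $I_n^*$ is bounded. By (9), $A_n(u_{c,n})=O(L)$.

Suppose that $\mu_{n,u_{c,n}}\to\mu_c$ weakly along a subsequence. Every Lipschitz function eventually belongs to $\mathcal V_n$, and such functions are dense in $C[0,1]$. Therefore
$$\begin{aligned}\liminf\frac{\mathrm{KL}(Q_c\|\Pi_n)}L&\ge\sup_{v\in C[0,1]}\Big\{\int vg_c-\int(e^v-1)\,d\mu_c\Big\}\\&=\mu_c([0,1])-m_c+\int g_c\log\frac{g_c}{\mu_c'},\end{aligned}\tag{10}$$
where $\mu_c'$ is the density of the absolutely continuous part of $\mu_c$. The equality follows by optimizing over additive constants in $v$ and applying the Donsker–Varadhan formula $\mathrm{KL}(P\|P')=\sup_{v\in C[0,1]}\{\int v\,dP-\log\int e^v\,dP'\}$ (Dupuis and Ellis, 1997, Lemma 1.4.3).

*Step 3: a common profile.* By a diagonal argument and Helly's theorem, pass to a subsequence along which the following hold for all $c,c'$ in the given countable set:

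- $\mu_{n,u_{c,n}}$ converges weakly to some $\mu_c$;
- $\log(u_{c',n}/u_{c,n})/L$ converges to some $d(c,c')\in[-\infty,\infty]$;
- $t\mapsto A_n(u_{c,n}n^t)/L$ converges to a nondecreasing left-continuous function $F^{(c)}:\mathbb R\to[0,\infty]$ at its continuity points.

Call $c$ and $c'$ equivalent if $d(c,c')$ is finite. The set $\mathcal L$ of equivalence classes is totally ordered by the sign of $d$. Choose a representative $c_\ell$ of each class $\ell$, and put
$$F(\ell,t)=F^{(c_\ell)}(t),\qquad s_c=(\ell,d(c_\ell,c))\quad\text{for }c\in\ell.$$
Since each $A_n$ is increasing, $F$ is a profile and $F^{(c)}(t)=F(s_c+t)$.

Left-continuity gives $\mu_c([0,1])\ge F(s_c)$. For $0<x\le1$ we have $\mu_{n,u}([x,1])=B_n(u,n^x)/L$. Lemma 1 then gives $\mu_c([x,1])=F(s_c-x)$ for almost every $x$, so $\mu_c'(x)=f(s_c-x)$ almost everywhere. Insert these facts in (10) and use $\mathbb E_{Q_c}K_n/L\to m_c$. ∎

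### A.4 Averaging over the concentration parameter

In this subsection $\eta=\infty$. With $z=\log c$ and $G(s)=\int_{s-1}^s\log f$, the cost is
$$\mathcal C(e^z,s)=e^{-z}F(s)+z-1-G(s).$$
Put $R(z)=\inf_s\mathcal C(e^z,s)$. Let $I$ be a compact interval or $\mathbb R$, and assume that $R\le\bar r<\infty$ on a dense subset of $I$. The function $R(z)-z$ is finite and concave in $e^{-z}$, hence continuous. So $0\le R\le\bar r$ on all of $I$.

*The infimum is attained.* By (2), there is $\varepsilon>0$ such that every $s$ with $\mathcal C(e^z,s)\le R(z)+1$ satisfies $F(s)\le1/\varepsilon$ and $\int_{s-1}^sf\ge\varepsilon$. At most $\varepsilon^{-2}$ such windows are pairwise disjoint, so these points lie in finitely many compact intervals. A minimizing sequence therefore has a convergent subsequence. The function $F$ is lower semicontinuous. Along the subsequence $G$ is upper semicontinuous by Fatou's lemma, because its integrands are dominated by the integrable function $f\,1_{\{F\le1/\varepsilon\}}$. The limit is thus a minimizer. Choose one minimizer $s(z)$ for each $z\in I$.

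*The map $s(\cdot)$ is nondecreasing.* For $z<z'$, adding the two optimality inequalities gives $F(s(z))\le F(s(z'))$. Since $f>0$ almost everywhere on the window of $s(z)$, any $s<s(z)$ has $F(s)<F(s(z))$. Hence $s(z)\le s(z')$.

It follows that, for $t\in\mathcal T$, the set
$$Z_t=\{z\in I:\ t\le s(z)\le t+1\}$$
is an interval. Let $D(t)$ be its length and, if $D(t)>0$, let $\zeta(t)$ be its left endpoint. Each $z$ belongs to $Z_t$ for a set of $t$ of measure one. So for integrable $q$,
$$\int_{\mathcal T}\int_{Z_t}q(z)\,dz\,dt=\int_Iq(z)\,dz.\tag{11}$$

**Lemma 3.** *Let $w>0$ be continuous on $I$, with $\int_I(1+|z|)w(z)\,dz<\infty$. For $D(t)>0$ define*
$$a(t)=\int_{I\cap(\zeta(t),\infty)}we^{-z}\,dz,\qquad b(t)=\int_{Z_t}w\,dz,\qquad\Phi(t)=b(t)\log\frac{a(t)}{b(t)}+\int_{Z_t}zw\,dz .$$
*Then $a(t)<\infty$ for almost every such $t$, and $\int_IwR\ge\int_{\{D>0\}}\Phi$.*

*Proof.* By (2), $e^{-z}F(s(z))$ is bounded on $I$, and hence so is $G(s(z))-z$. The integral of $\log^+(e^{-z}f)$ over the window of $s(z)$ is at most $e^{-z}F(s(z))$. Consequently the integral of $|\log f|$ over that window is $O(1+|z|)$, which justifies the use of Fubini's theorem below.

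Using $F(s)\ge\int_{t\le s}f$ and (11), we get $\int_{\{D>0\}}af<\infty$ and
$$\int_IwR\ \ge\ \int_{\{D>0\}}\Big\{af-b\log f+\int_{Z_t}(z-1)w\,dz\Big\}\,dt .$$
For almost every $t$ with $D(t)>0$ we have $f(t)>0$, and therefore $a(t)<\infty$. Finally, $af-b\log f\ge b+b\log(a/b)$. ∎

The next lemma takes $I=\mathbb R$ and $w(z)=1/\cosh(\alpha z)$. Let $\chi(D)=\frac12\min\{\varphi(D/2),1\}$ for $0<D\le\infty$. This function vanishes only at $D=2$.

**Lemma 4.** *There are absolute constants $0<\alpha_0<1$ and $C$ such that, if $0<\alpha\le\alpha_0$, $D(t)>0$ and $\zeta(t)>-\infty$, then*
$$\Phi(t)-\frac13\int_{Z_t}w'\ \ge\ b(t)\{\gamma+\chi(D(t))-C\alpha^2\}.$$

*Proof.* Write $w=e^{-\Lambda}$, so that $|\Lambda'|\le\alpha$ and $0\le\Lambda''\le\alpha^2$. Put
$$v=\Lambda'(\zeta),\qquad\omega(x)=\frac{w(\zeta+x)}{w(\zeta)},\qquad\Omega=\int_0^D\omega .$$
Let $p=\omega/\Omega$, a probability density on $(0,D)$, and let $\bar x$ be its mean. The left side of the claim, divided by $b$, equals
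$$S=\log\int_0^\infty\omega(x)e^{-x}\,dx-\log\Omega+\bar x+\frac13\int_0^D\Lambda'(\zeta+x)p(x)\,dx .$$
Since $\log\omega(x)\ge-vx-\alpha^2x^2/2$, Jensen's inequality bounds the first term below by $-v-\alpha^2$.

Suppose $D\le10$. Uniformly on this range,
$$\log\Omega=\log D-\frac{vD}2+O(\alpha^2),\qquad\bar x=\frac D2-\frac{vD^2}{12}+O(\alpha^2),$$
and the last term of $S$ is $v/3+O(\alpha^2)$. As $D/2-\log D=\gamma+\varphi(D/2)$, we obtain
$$S\ge\gamma+\varphi(D/2)-\frac{v(D-2)(D-4)}{12}-O(\alpha^2).$$
On this range $\varphi(D/2)\ge(D-2)^2/200$. The term containing $v$ is at most
$$\alpha|D-2|/2\le(D-2)^2/400+25\alpha^2$$
in absolute value. The claim follows.

Suppose $D>10$. Then $\bar x$ is at least the conditional mean of $p$ on $(0,10)$, which exceeds $4$ for small $\alpha$. The entropy of a density on $(0,\infty)$ with mean $\bar x$ is at most $1+\log\bar x$. Hence
$$\log\Omega=-\int p\log p+\int p\log\omega\le1+\log\bar x+\alpha\bar x .$$
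For small $\alpha$ this gives $S\ge(1-\alpha)\bar x-1-\log\bar x-3\alpha\ge1>\gamma+\frac12$. ∎

### A.5 Proof of Theorem 1

*Part (i).* We may assume that $\bar r=\sup_{[c_0,c_1]}r(c)$ is finite. Apply Proposition 2 to a countable dense subset of $[c_0,c_1]$. Then apply Lemma 3 with $I=[z_0,z_1]=[\log c_0,\log c_1]$ and $w\equiv1$. Here $b=D$ and $a=e^{-\zeta}(1-e^{\zeta-z_1})$, so
$$\Phi=D\Big(\frac D2-\log D\Big)+D\log(1-e^{\zeta-z_1})\ \ge\ \int_{Z_t}\{\gamma+\log(1-e^{z-z_1})\}\,dz .$$
By (11) and $\int_0^\infty\log(1-e^{-x})\,dx=-\pi^2/6$, we conclude that $\bar r(z_1-z_0)\ge\gamma(z_1-z_0)-\pi^2/6$.

*Part (ii).* Let $\Pi_\infty$ be the partition law of the NGG process with the same parameters. Theorem 3 of Lijoi, Prünster and Rigon (2024) states that, for $k\le\min(n,H)$,
$$\Pi_n(n_1,\dots,n_k)\ge\prod_{i=0}^{k-1}\Big(1-\frac iH\Big)\,\Pi_\infty(n_1,\dots,n_k).$$
Their formula (5) for $\Pi_\infty$, after the substitution $v=c'(\kappa+u)^\sigma/\sigma$, reads
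$$\Pi_\infty=\frac{\sigma^{k-1}e^\beta}{\Gamma(n)}\prod_{j=1}^k(1-\sigma)_{n_j-1}\int_\beta^\infty v^{k-1}e^{-v}\{1-(\beta/v)^{1/\sigma}\}^{n-1}\,dv .$$
For $v\ge\beta n^\sigma$ the last factor is at least $e^{-1}$. The integral is therefore at least $\Gamma(k)e^{-1-\beta n^\sigma}$. Comparing with (1),
$$\log\frac{Q_c}{\Pi_n}\le k\log\frac c\sigma-\log\Gamma(k)+\log\frac{\Gamma(n)}{(c)_n}+1+\beta n^\sigma+\frac{\sigma+c/H}{1-\sigma}\sum_{j=1}^k(1+\log n_j).$$

Take expectations under $Q_c$. By Lemma 2 and (7), $\mathbb EK_n\sim cL$ and $\mathbb E\sum_j\log n_j\sim cL^2/2$. By convexity of $\log\Gamma$ and Stirling's formula, the first two terms contribute at most $cL(1-\log2)+o(L)$. The third is $-cL+O(1)$. Next, $1+\beta n^\sigma=o(L)$. The last term contributes $cL+o(L)$, because $\sigma L\to2$ and $L/H\to0$. Hence $r(c)\le\gamma$ for every $c$. Convergence follows from part (iii).

*Part (iii).* The argument uses flattening weights, as in the method of Blyth (1951). Fix $c^*>0$ and an arbitrary subsequence. Apply Proposition 2 to a countable dense subset of $(0,\infty)$ containing $1$ and $c^*$. Then $R\le\gamma$ on $I=\mathbb R$.

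Take $w=1/\cosh(\alpha z)$ with $\alpha\le\alpha_0$. If $\zeta(t)=-\infty$ then $a(t)=\infty$, so by Lemma 3 such $t$ form a null set. Combine Lemmas 3 and 4 with (11), using $\int w'=0$ and $\int w=\pi/\alpha$. This gives
$$\int_{\mathbb R}w(\gamma-R)+\int_{\{D>0\}}b\,\chi(D)\le C\pi\alpha .$$
Both integrands are nonnegative, and $w\uparrow1$ as $\alpha\downarrow0$. By monotone convergence and continuity of $R$,
$$R\equiv\gamma,\qquad D(t)\in\{0,2\}\ \text{ for almost every }t.\tag{12}$$
In particular $\liminf r_n(c^*)\ge\gamma$ along the extracted subsequence. The initial subsequence was arbitrary, so $r_n(c^*)\to\gamma$.

It remains to identify $F$. If $\mathcal C(e^z,s)=\gamma$, then $z'\mapsto\mathcal C(e^{z'},s)$ is minimized at $z$, by (12). Differentiating gives $F(s)=e^z$. Thus $F(s(z))=e^z$ for all $z$. The monotone function $F$ takes every value in $(0,\infty)$, so it is continuous on each line as a map into $[0,\infty]$. Moreover,
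$$D(t)=\log F(t+1)-\log F(t)\qquad\text{whenever }0<F(t)<\infty .$$

Consider the line containing $s(0)$, with $s(0)$ as origin. Let $O$ be the open interval of this line on which $0<F(t)\le F(t+1)<\infty$. For $-1<t<0$ we have $0<F(t)<1\le F(t+1)$, so $D(t)>0$. By (12), $D=2$ almost everywhere on $(-1,0)$. Hence $O$ is nonempty and, by continuity and (12),
$$F(t+1)=e^2F(t)\qquad\text{on }O.$$
At a finite left endpoint $t$ of $O$ we would have $F(t)=0<F(t+1)$. At a finite right endpoint we would have $F(t)<\infty=F(t+1)$. Both contradict this identity, by continuity. So $O$ is the whole line. Consequently $F$ takes only the values $0$ and $\infty$ on other lines, and every $s(z)$ lies on this one.

Since $D\equiv2$ on this line, each of its points is interior to a window of finite cost. So $\log f$ is locally integrable and $F$ is strictly increasing. Every $s$ then equals $s(\log F(s))$, and (12) becomes
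$$\log F(s)-G(s)=\gamma .$$
From $f(t+1)=e^2f(t)$ we get $G(s)=G(0)+2s$, and hence $F(s)=e^{2s}$.

Finally, the point $s_1$ of Proposition 2 has $\mathcal C(1,s_1)\le\gamma$. Thus $F(s_1)=1$, and $s_1$ is the origin. This proves (3), with $u_n=u_{1,n}$, along the extracted subsequence. The numbers $u_{1,n}$ do not depend on the subsequence, so (3) holds along the full sequence. ∎

### A.6 Proof of Theorem 2

*Upper bounds.* For large $n$ all the shape parameters in (4) are at most one, so (4) has a completely monotone density. By the Goldie–Steutel theorem such a law is infinitely divisible, and its Lévy measure has a density (Steutel and van Harn, 2004, Chapter VI). It has no drift, because its support reaches zero. Its Lévy measure is infinite, because it has no atom at zero. Hence (4) defines an NIDM process.

Write $c^{(i)}=c_0e^i$. All $H$ masses come from component $i$ with probability $p_i^H$, so $\Pi_n\ge p_i^HQ_{c^{(i)}}$. By data processing, $\mathrm{KL}(Q_c\|Q_{c^{(i)}})$ is at most $H$ times the divergence of $\mathrm{Gamma}(c/H,1)$ from $\mathrm{Gamma}(c^{(i)}/H,1)$. The latter divergence is
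$$\frac{c-c^{(i)}}H\,\frac{\Gamma'}{\Gamma}\Big(\frac cH\Big)-\log\Gamma\Big(\frac cH\Big)+\log\Gamma\Big(\frac{c^{(i)}}H\Big)\ \longrightarrow\ \varphi\big(c^{(i)}/c\big).$$
By Lemma 2, for every $i$,
$$r(c)\le\frac{\log(1/p_i)+\varphi(c^{(i)}/c)}{1-e^{-c/\eta}}.\tag{13}$$

For $c\in[c_0,c_1]$ choose the least $i$ with $c^{(i)}\ge c$, so that $\varphi(c^{(i)}/c)\le\varphi(e)<1$. If $i\le\lceil\log N\rceil$, the bound (13) is $O(\log\log N)$. Otherwise $c\ge c_0N$, and the bound is at most $(1+o(1))\log N$. Since $\log N\sim\log\log c_1$, this is the upper bound in (i).

Taking instead $p_0=1$ gives the Dirichlet multinomial process with concentration $c_0$. Then (13) is at most $\log(c/c_0)/(1-e^{-c/\eta})$. Its supremum over $[c_0,c_1]$ is $(1+o(1))\log c_1$, which is the upper bound in (ii).

*Lower bound in (i).* Suppose $r\le\bar r<\infty$ on $[c_0,c_1]$. Apply Proposition 2 to the values $c=\eta e^i\in[c_0,c_1]$ with integer $i\ge0$. Their number $N'$ is asymptotic to $\log c_1$. Let $s^{(i)}$ be the corresponding points of $\mathcal T$. Define $q_i(t)=g_{\eta e^i}(s^{(i)}-t)$ on the window of $s^{(i)}$, and $q_i=0$ elsewhere.

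Each $\int q_i$ lies in $[\eta/2,\eta]$. So $q=\sum_iq_i$ has total mass $m\ge N'\eta/2$. By (2), the integral of $f$ over the union of the windows is at most $\max_iF(s^{(i)})\le2\eta(\bar r+1)$.

The $q_i$ overlap little, wherever the windows are. Indeed $\sup q_i=\eta e^i$ and $\int\sqrt{q_j}\le2\sqrt\eta\,e^{-j/2}$, so
$$\int\sqrt{q_iq_j}\le2\eta\,e^{-|i-j|/2}.$$
Using $\log(1+x)\le\sqrt x$ and subadditivity of the square root,
$$\sum_i\int q_i\log\frac q{q_i}\le\sum_{i\ne j}\int\sqrt{q_iq_j}\le7\eta N'\le14m .$$

The cost bounds give $\bar r\int q_i\ge-\int q_i+\int q_i\log(q_i/f)$. Summing over $i$ and applying Jensen's inequality,
$$m\bar r\ \ge\ -15m+\int q\log\frac qf\ \ge\ -15m+m\log\frac{N'}{4(\bar r+1)} .$$
Thus $\bar r+\log(\bar r+1)\ge\log N'-17$, which gives $\bar r\ge(1-o(1))\log\log c_1$.

*Lower bound in (ii).* For an NGG multinomial process,
$$uA_n'(u)=c'u(\kappa+u)^{\sigma-1}e^{-c'\psi(u)/H'},$$
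where the last factor is absent if $H'=\infty$. Both $\log(\kappa+u)$ and $\psi(u)$ are convex functions of $\log u$, the second because $u\psi'(u)$ is increasing. Hence $F_n(t)=A_n(n^t)/L$ has a log-concave derivative $f_n$.

Suppose $r(c_0)\le\bar r$ and $r(c_1)\le\bar r$, where $1\le\bar r<\infty$. Apply Proposition 2 to $\{c_0,c_1\}$. Below, $C$ denotes positive constants depending only on $c_0$ and $\eta$.

By (2), $F\le4\eta\bar r$ on both windows. The function $g_{c_0}$ is bounded above and away from zero. The cost bound at $c_0$, together with $\log^+f\le f$, therefore shows that $\int\log^-f\le C\bar r$ over the window of $s_{c_0}$. By Jensen's inequality, $f$ has average at least $e^{-C\bar r}$ on each subinterval of that window of length at least $1/4$.

Choose such subintervals inside the first and the last third of the window, with continuity points of $F$ as endpoints. By the mean value theorem, for all large $n$ in the subsequence there are two points, at distance at least $1/3$, at which
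$$f_n\ge\epsilon:=\tfrac12e^{-C\bar r}\qquad\text{and}\qquad F_n\le5\eta\bar r .$$

Let $t$ be any point with $F_n(t)\le5\eta\bar r$ and $y=f_n(t)>1$. One of the two points is at distance at least $1/6$ from $t$. Integrating $f_n$ between them and using log-concavity,
$$5\eta\bar r\ \ge\ \frac{y-\epsilon}{6\log(y/\epsilon)} .$$
This implies $y\le C\bar r^2$. So $F_n$ is $C\bar r^2$-Lipschitz on $\{F_n\le5\eta\bar r\}$. Passing to the limit, $f\le C\bar r^2$ almost everywhere on the window of $s_{c_1}$.

Finally, $m_c^{-1}\int g_c\log g_c\ge\log c-1$, since truncation reduces the mean of an exponential law. The cost bound at $c_1$ now gives
$$\bar r\ \ge\ \log c_1-2-\log(C\bar r^2),$$
and hence $\bar r\ge(1-o(1))\log c_1$. ∎
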